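\documentclass{jpsj2}
\usepackage{amsmath,amssymb}
\title{Strict Griffiths Inequalities for $\pm J$ Ising Spin Glasses on
the Nishimori Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
By the second Griffiths inequality on the Nishimori line, adding bonds to a
lattice cannot lower the temperature of its multicritical point. For the
$\pm J$ model we prove that this temperature, if positive, rises strictly
whenever the enlarged lattice is planar, with bounded coordination numbers and
face sizes, and every site is within a bounded distance of an added bond.
The same is proved for a class of nonplanar lattices. In particular, the
honeycomb, square and triangular lattices have strictly increasing
multicritical temperatures, and so do the hypercubic lattices of dimension
$2,3,\dots$. The main step is a lower bound in the Griffiths inequality: the
derivatives of a correlation function with respect to two bonds of one face of
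a planar system are comparable, with a constant that depends only on the size
of the face and on the coordination numbers and local temperatures around it.
The proof uses the Lee--Yang theorem. An example with many-body interactions
shows that such a bound fails for a general cycle of four bonds.
}

\kword{spin glass, $\pm J$ model, Griffiths inequality, Nishimori line,
multicritical point, Lee--Yang theorem}
\begin{document}
\maketitle

\section{Introduction}

On the Nishimori line,$^{1)}$ the correlation functions of an Ising spin glass
obey the analogue of the second Griffiths inequality,
\begin{equation}
\frac{d}{d\beta_B}[\langle S_C\rangle]\ge 0, \label{G}
\end{equation}
where $\beta_B$ is the local inverse temperature of any one interaction.
Morita, Nishimori and Contucci$^{2)}$ proved this for Gaussian randomness, and
Kitatani$^{3)}$ proved it for a class of distributions that contains the
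$\pm J$ distribution. If a lattice $L_1$ is made from $L_2$ by adding bonds,
it follows that their multicritical temperatures satisfy$^{2-4)}$
\begin{equation}
T_{\rm c}(L_1)\ge T_{\rm c}(L_2). \label{weak}
\end{equation}
We ask how far these two inequalities can be strengthened for the $\pm J$ model.

As far as we know, ineq.~(\ref{weak}) has not been shown to be strict for this
model, even for the honeycomb and square lattices. The published bounds on the
individual multicritical points are too far apart to decide the question.
Comparison with percolation$^{5,6)}$ excludes order on the honeycomb lattice
only when the concentration of antiferromagnetic bonds exceeds about $0.096$,
while contour arguments for the square lattice reach only a few per
cent.$^{7,8)}$

For percolation, strict inequalities between critical points are due to
Menshikov$^{9)}$ and to Aizenman and Grimmett.$^{10)}$ For ferromagnets they
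are due to Bezuidenhout, Grimmett and Kesten.$^{11)}$ We follow the plan of
Ref.~10, which is to show that the derivatives with respect to neighboring
bonds are comparable, uniformly in the size of the system. In percolation one
does this by opening and closing a few bonds. In the $\pm J$ model one can only
reverse signs. The derivative in ineq.~(\ref{G}) is governed by a polynomial of
degree two in each neighboring coupling. If a coupling took three values, they
would determine this polynomial. Two values do not, and the polynomial may
vanish for every choice of the signs without being zero.

We show that this cancellation really occurs, and destroys the comparison, in a
$\pm J$ system with many-body interactions. Our main result is that it cannot
occur around a face of a planar system, however frustrated the system is. The
reason is the Lee--Yang theorem,$^{12)}$ applied on the dual graph. As a
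consequence, ineq.~(\ref{weak}) is strict for planar lattices with bounded
coordination numbers and faces, even when the added bonds are very sparse,
provided that they come within a bounded distance of every site and
$T_{\rm c}(L_2)>0$. A simpler argument covers certain nonplanar lattices.

\section{The Model and the Multicritical Point}

A finite system has the Boltzmann factor
\begin{equation}
\exp\Big(\sum_A\beta_AJ_AS_A\Big),\qquad S_A=\prod_{i\in A}S_i ,
\end{equation}
where $A$ runs over a list of sets of sites, with repetitions allowed.
The signs $J_A=\pm1$ are independent, and the Nishimori condition is always
imposed:
\begin{equation}
{\rm Prob}(J_A=\pm1)=\frac{1\pm\theta_A}{2},\qquad \theta_A=\tanh\beta_A .
\end{equation}
We put $t_A=J_A\theta_A$. Thermal and configurational averages are written
$\langle\cdots\rangle$ and $[\cdots]$, and $\partial_B$ stands for
$d/d\beta_B$ with the Nishimori condition maintained. A \emph{bond} is an
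interaction of two sites. A \emph{cycle} is a closed path of at least three
bonds through distinct sites. A system is \emph{planar} if all its interactions
are bonds and they are drawn in the plane without crossings.

Let $\langle\cdots\rangle'$ be the thermal average with the interaction $B$
removed, and define
\begin{equation}
D_B=\langle S_BS_C\rangle'-\langle S_B\rangle'\langle S_C\rangle' .
\end{equation}
Since $\exp(\beta_BJ_BS_B)$ is proportional to $1+t_BS_B$, we have
\begin{equation}
\langle S_C\rangle=\langle S_C\rangle'
+\frac{t_BD_B}{1+t_B\langle S_B\rangle'}. \label{one}
\end{equation}
Kitatani's formula, eq.~(44) of Ref.~3, reads
\begin{equation}
[\langle S_C\rangle]=[\langle S_C\rangle']
+\left[\frac{\theta_B^2D_B^2}{1-\theta_B^2(\langle S_B\rangle')^2}\right].
\end{equation}
Differentiating it, we find
\begin{equation}
2\theta_B(1-\theta_B^2)\,[D_B^2]\le\partial_B[\langle S_C\rangle]
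\le\frac{2\theta_B}{1-\theta_B^2}\,[D_B^2]. \label{der}
\end{equation}

A \emph{lattice} $L$ is a countably infinite graph with bounded coordination
numbers. It need not be connected. Give every bond the inverse temperature
$\beta$, and fix the spins outside a finite set $V$ at $+1$. Equivalently,
merge the outside sites into one site $*$ and consider
$\langle S_xS_*\rangle$ in place of $\langle S_x\rangle_V$. Fixing one more
spin amounts to joining it to $*$ by an infinitely strong bond. Hence
$[\langle S_x\rangle_V]$ decreases with $V$ by ineq.~(\ref{G}). Its limit
$m_x(L,\beta)$ is nondecreasing in $\beta$, and we define
\begin{equation}
1/T_{\rm c}(L)=\inf\{\beta:\ m_x(L,\beta)>0\ \mbox{for some site }x\}.
\end{equation}
As in Refs.~2 and 3, we call this threshold of ferromagnetic order on the
Nishimori line the multicritical point. It satisfies $T_{\rm c}<\infty$ on
every lattice (Appendix B).

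By a \emph{plane lattice} we mean a connected lattice drawn in the plane without
crossings, such that every bounded region meets finitely many sites and bonds,
and every face is a bounded region whose boundary is a cycle of uniformly
bounded length.

\section{The strict inequalities on the Nishimori line}

The first result is a lower bound for the left-hand side of ineq.~(\ref{G}).

\medskip
\noindent\textbf{Theorem 1.} \emph{For $0<\beta_-<\beta_+<\infty$ and integers
$\ell,\Delta$, there is a constant $c>0$ with the following property.
Let $\Gamma$ be a cycle of at most $\ell$ bonds in a finite system. Suppose that
each site of $\Gamma$ belongs to at most $\Delta$ interactions, that these have
$\beta_A\le\beta_+$, and that the bonds of $\Gamma$ have $\beta_B\ge\beta_-$.
Let ${\cal F}$ be a nonempty subset of $\Gamma$, and assume that either}

(i) \emph{the system is planar and $\Gamma$ is the boundary of a face, or}

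(ii) \emph{at most two bonds of $\Gamma$ lie outside ${\cal F}$.}

\noindent\emph{Then, for every set of sites $C$ and every $B\in\Gamma$,}
\begin{equation}
\sum_{F\in{\cal F}}\partial_F[\langle S_C\rangle]\ \ge\
c\,\partial_B[\langle S_C\rangle]. \label{main}
\end{equation}

\medskip
The set ${\cal F}$ may be a single bond in case (i), and also in case (ii) when
$\Gamma$ is a triangle. There is no condition on the size of the system or on
the strength of interactions that do not touch $\Gamma$.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let the lattice $L_1$ be obtained by adding
bonds to a lattice $L_2$ with $T_{\rm c}(L_2)>0$. Assume that either}

(i) \emph{$L_1$ is a plane lattice, and every site is within a uniformly bounded
graph distance of an added bond, or}

(ii) \emph{for some $\ell$, the following rule marks all bonds of $L_1$ in
finitely many rounds. At the start, the added bonds are marked. In each round,
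every cycle of length at most $\ell$ with at most two unmarked bonds becomes
wholly marked.}

\noindent\emph{Then}
\begin{equation}
T_{\rm c}(L_1)>T_{\rm c}(L_2). \label{strict}
\end{equation}

\medskip
The third result shows that planarity cannot simply be dropped from case (i)
of Theorem 1, and that ``two'' cannot be replaced by ``three'' in case (ii).

\medskip
\noindent\textbf{Theorem 3.} \emph{For every $\beta>0$ there is a family of
systems with twenty sites and many-body interactions, depending on a parameter
$\epsilon\to0$, with the following properties. There is a cycle
$B_0,B_1,B_2,B_3$ whose bonds have inverse temperature $\beta$, and the
interactions touching it do not depend on $\epsilon$. For a suitable set $C$
and a constant $c'>0$,}
\begin{equation}
\partial_{B_0}[\langle S_C\rangle]=O(\epsilon^4),\qquad
\partial_{B_1}[\langle S_C\rangle]\ge c'\epsilon . \label{counter}
\end{equation}

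\medskip
We begin by reducing ineq.~(\ref{main}) to an algebraic statement.

\subsection{The reduction to one cycle}

Write $\Gamma=\{B_0,\dots,B_n\}$ in any order with $B_0\in{\cal F}$, and
abbreviate $s_j=S_{B_j}$, $t_j=t_{B_j}$ and $\theta_j=\theta_{B_j}$. The vector
$s=(s_1,\dots,s_n)$ takes all $2^n$ values, and
\begin{equation}
s_0=\chi(s):=s_1\cdots s_n .
\end{equation}
Fix the signs of all interactions outside $\Gamma$, and remove the bonds of
$\Gamma$. In this system let $w(s)$ be the thermal probability of $s$, and
$\varphi(s)$ the thermal average of $S_C$ given $s$. Conditioning on the spins
outside the cycle shows that
\begin{equation}
w(s)\ge w_0:=2^{-\ell}\exp(-2\ell\Delta\beta_+). \label{w0}
\end{equation}
When the bonds of $\Gamma$ are put back,
\begin{equation}
\langle S_C\rangle=
\frac{\sum_s w(s)\varphi(s)\prod_{j=0}^n(1+t_js_j)}
{\sum_s w(s)\prod_{j=0}^n(1+t_js_j)}. \label{ratio}
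\end{equation}
The quantity $D_{B_j}$ is the covariance of $s_j$ and $\varphi(s)$ under these
weights with $t_j=0$. It is therefore linear in $\varphi$, vanishes for constant
$\varphi$, and satisfies
\begin{equation}
|D_{B_j}|\le\max\varphi-\min\varphi. \label{osc}
\end{equation}

\subsection{The polynomial of the covariance}

For complex $t=(t_1,\dots,t_n)$ define
\begin{equation}
p(t)=\sum_s w(s)\prod_{j=1}^n(1+t_js_j),\qquad
q(t)=\sum_s w(s)\varphi(s)\prod_{j=1}^n(1+t_js_j).
\end{equation}
Let $\tilde p$ and $\tilde q$ be the same sums with an extra factor $\chi(s)$.
Since $s_j(1+t_js_j)=t_j(1+s_j/t_j)$,
\begin{equation}
\tilde p(t)=t_1\cdots t_n\,p(1/t_1,\dots,1/t_n), \label{refl}
\end{equation}
and likewise for $\tilde q$. At the physical values $t_j=\pm\theta_j$,
\begin{equation}
D_{B_0}=\frac{W(t)}{p(t)^2},\qquad W=p\tilde q-\tilde pq. \label{W}
\end{equation}

\emph{If $W$ is the zero polynomial, then $\varphi$ is constant.} Indeed,
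\begin{equation}
W=\sum_{\{s,s'\}}w(s)w(s')\big(\chi(s)-\chi(s')\big)
\big(\varphi(s)-\varphi(s')\big)\prod_{j=1}^n(1+t_js_j)(1+t_js_j'),
\end{equation}
where the sum is over unordered pairs. The polynomials $(1+t)^2$, $1-t^2$ and
$(1-t)^2$ are linearly independent, and hence so are their $3^n$ products.
A product with exactly one factor $1-t_j^2$ comes from exactly one pair, whose
members differ only in the $j$-th place. Thus $W\equiv0$ gives
$\varphi(s)=\varphi(s')$ for all such pairs, as claimed.

In case (i) of Theorem 1, planarity is used only through the property
\begin{equation}
p(t)\ne0\quad\mbox{whenever}\quad |t_1|<1,\ \dots,\ |t_n|<1, \label{LY}
\end{equation}
which is derived in Appendix A.

\subsection{The uniform constant}

In \S4 we prove the following statement.

\medskip
\noindent\textbf{Lemma.} \emph{Let $w$ be a strictly positive probability
distribution, let $\varphi$ be real, and let $0<\theta_j<1$. Assume either that
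eq.~(\ref{LY}) holds or that at most two bonds of $\Gamma$ lie outside
${\cal F}$. If $D_F=0$ for all $F\in{\cal F}$ and all choices of the signs on
$\Gamma$, then $\varphi$ is constant.}

\medskip
The Lemma implies Theorem 1. Let $[\cdots]_\Gamma$ denote the average over the
signs on $\Gamma$. Consider all data $(w,\varphi,\theta_0,\dots,\theta_n)$ with
$w\ge w_0$, $\min\varphi=0$, $\max\varphi=1$ and
$\tanh\beta_-\le\theta_j\le\tanh\beta_+$. In case (i), require eq.~(\ref{LY}) as
well. This last condition is closed, by Hurwitz's theorem and $p(0)=1$, so the
data form a compact set. On it, $\sum_{F\in{\cal F}}[D_F^2]_\Gamma$ is
continuous, and it is positive by the Lemma. There are finitely many choices of
$n$ and ${\cal F}$, so it has a lower bound $c_0>0$ that depends only on
$\beta_\pm,\ell,\Delta$. By rescaling $\varphi$ and using ineq.~(\ref{osc}),
we obtain
\begin{equation}
\sum_{F\in{\cal F}}[D_F^2]_\Gamma\ \ge\ c_0(\max\varphi-\min\varphi)^2
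\ \ge\ c_0[D_B^2]_\Gamma .
\end{equation}
Averaging over the remaining signs and applying ineq.~(\ref{der}) gives
ineq.~(\ref{main}).

\section{The proof of the lower bound}

\subsection{The face of a planar system}

Assume eq.~(\ref{LY}). By eq.~(\ref{W}), $W$ vanishes at the $2^n$ points
$(\pm\theta_1,\dots,\pm\theta_n)$. We have to show that it vanishes identically.

Let $H$ be holomorphic in a neighborhood of the closed polydisc $|t_j|\le1$.
Then
\begin{equation}
\oint\!\cdots\!\oint W(t)H(t)\prod_{j=1}^n
\frac{dt_j}{2\pi i\,(t_j^2-\theta_j^2)(1-\theta_j^2t_j^2)}=0, \label{contour}
\end{equation}
where each contour is the unit circle. This is because the only poles inside
the contours are at $t_j=\pm\theta_j$, and each of the $2^n$ residues contains a
vanishing value of $W$.

On the torus $t_j=e^{i\psi_j}$, eq.~(\ref{refl}) and the reality of the
coefficients give
\begin{equation}
W=t_1\cdots t_n\,(p\bar q-\bar pq), \label{torus}
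\end{equation}
where the bar denotes complex conjugation. There we also have
$(t_j^2-\theta_j^2)(1-\theta_j^2t_j^2)=t_j^2|1-\theta_j^2t_j^2|^2$ and
$dt_j=it_j\,d\psi_j$. Thus eq.~(\ref{contour}) becomes
\begin{equation}
\int(p\bar q-\bar pq)\,H\,d\mu=0,\qquad
d\mu=\prod_{j=1}^n\frac{d\psi_j}{2\pi|1-\theta_j^2t_j^2|^2}. \label{orth}
\end{equation}
The measure $\mu$ has a strictly positive density.

By eq.~(\ref{LY}), $u=q/p$ is holomorphic in the open polydisc. We take
$H(t)=u(\rho t)$ with $0<\rho<1$, and let $\rho\to1$. To justify the limit, fix
$t$ on the torus. The polynomial $z\mapsto p(zt)$ has degree at most $n$, equals
$1$ at $z=0$, and has no zero in $|z|<1$. Hence $p(zt)=\prod_{k=1}^n(1-a_kz)$
with $|a_k|\le1$. Since
\begin{equation}
|1-a_k|\le|1-\rho a_k|+(1-\rho)\le2|1-\rho a_k|,
\end{equation}
we have $|p(t)|\le2^n|p(\rho t)|$. The integrand of eq.~(\ref{orth}) is
therefore bounded by $2^{n+1}\max|q|^2$, with the maximum taken over the closed
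polydisc. The zeros of $p$ on the torus have measure zero, so dominated
convergence gives eq.~(\ref{orth}) with $H=u$.

Now $p\bar q-\bar pq=-2i|p|^2\,{\rm Im}\,u$. The real part of eq.~(\ref{orth})
with $H=u$ is thus
\begin{equation}
2\int|p|^2({\rm Im}\,u)^2\,d\mu=0 .
\end{equation}
By eq.~(\ref{torus}), $W$ vanishes almost everywhere on the torus. Hence
$W\equiv0$, and $\varphi$ is constant by \S3.2.

\subsection{The cycle with two bonds outside ${\cal F}$}

Discarding elements of ${\cal F}$ if necessary, we may assume
${\cal F}=\Gamma\setminus\{B_1,B_2\}$. By eq.~(\ref{one}), the hypothesis of the
Lemma says that the ratio (\ref{ratio}) does not depend on the signs on
${\cal F}$. Call it $r_{\sigma\tau}$, where $\sigma,\tau=\pm$ are the signs of
$B_1$ and $B_2$. For fixed $\sigma$ and $\tau$, the expression
\begin{equation}
\sum_s w(s)\big(\varphi(s)-r_{\sigma\tau}\big)\prod_{j=0}^n(1+t_js_j)
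\end{equation}
has degree at most one in each $t_F$, $F\in{\cal F}$, and vanishes whenever all
$t_F=\pm\theta_F$. It therefore vanishes for all values of these variables, and
in particular for $t_F=\pm1$. This means that the conditional average of
$\varphi$, given any values $\nu$ of $(S_F)_{F\in{\cal F}}$, equals
$r_{\sigma\tau}$.

Each $\nu$ fixes the product $s_1s_2$ and leaves exactly two states. Suppose
first that $s_1s_2=1$. The conditional average is then a function of
$\sigma\beta_{B_1}+\tau\beta_{B_2}$, and this function is strictly monotonic
unless $\varphi$ has the same value on the two states. Since
$\beta_{B_1}+\beta_{B_2}>|\beta_{B_1}-\beta_{B_2}|$, we get
\begin{equation}
|r_{++}-r_{--}|\ge|r_{+-}-r_{-+}|,
\end{equation}
with equality only if $\varphi$ has the same value on the two states. If
$s_1s_2=-1$, the same argument with $\sigma\beta_{B_1}-\tau\beta_{B_2}$ gives
the opposite inequality, with the same condition for equality. Both kinds of
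$\nu$ occur, because ${\cal F}$ is nonempty. Hence equality holds, and for every
$\nu$ the function $\varphi$ equals $r_{++}$ on both states. This completes the
proofs of the Lemma and of Theorem 1.

\section{The proof of the inequality between multicritical points}

Put $\beta_*=1/T_{\rm c}(L_2)$, which is positive and finite, and let
$\beta_-=\beta_*/4$ and $\beta_+=2\beta_*$. On $L_1$ we consider
$M=[\langle S_x\rangle_V]$ as a function of local inverse temperatures in
$[\beta_-,\beta_+]$.

In case (i) of Theorem 2 we take for $V$ the set of sites strictly inside a
large cycle of $L_1$. Every finite set is enclosed by such a cycle, namely the
outer boundary of the faces that meet a large disc. Shrinking the cycle and its
exterior to the site $*$ gives a planar system. A face of $L_1$ whose sites all
lie in $V$ remains a face of this system.

\subsection{The differential inequality}

There are constants $R$ and $K_0$, independent of $x$ and $V$, with the
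following property. Call a bond \emph{inner} if all sites within distance $R$ of
it in $L_1$ belong to $V$. Then every inner bond $B$ of $L_2$ satisfies
\begin{equation}
\partial_BM\le K_0\sum_F\partial_FM, \label{chain}
\end{equation}
where $F$ runs over the added bonds within distance $R$ of $B$.

In case (i), two consecutive bonds around a site lie on a common face. By going
along a shortest path from $B$ to an added bond and turning around each site on
the way, we obtain a sequence of bonds of bounded length in which neighbors
share a face. Theorem 1(i), applied at each step, gives ineq.~(\ref{chain}).
In case (ii), Theorem 1(ii) bounds the derivative for a newly marked bond by
those for at most $\ell$ previously marked bonds within distance $\ell$.
Induction on the rounds gives ineq.~(\ref{chain}).

Each added bond is within distance $R$ of a bounded number of bonds, and all
derivatives are nonnegative. Summing ineq.~(\ref{chain}), we obtain
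\begin{equation}
\sum_{B\in L_2,\ {\rm inner}}\partial_BM\le K\sum_{F\ {\rm added}}\partial_FM,
\label{AG}
\end{equation}
with a constant $K\ge1$ independent of $x$ and $V$.

\subsection{The shift of the multicritical point}

Put $\delta=\beta_*/(8K)$, and choose $x$ with $m_x(L_2,\beta_*+\delta)>0$.
For $0\le y\le1$, assign the inverse temperatures
\begin{equation}
\beta_B(y)=\begin{cases}
(1+y)\beta_*/4 & \mbox{to the added bonds},\\
\beta_*+\delta-2\delta y & \mbox{to the inner bonds of }L_2,\\
\beta_*+\delta & \mbox{to the other bonds of }L_2.
\end{cases}
\end{equation}
They all lie in $[\beta_-,\beta_+]$, so ineq.~(\ref{AG}) gives
\begin{equation}
\frac{dM}{dy}\ge\Big(\frac{\beta_*}{4}-2\delta K\Big)
\sum_{F\ {\rm added}}\partial_FM=0 .
\end{equation}
At $y=0$, removing the added bonds can only decrease $M$. Hence
$M(1)\ge M(0)\ge m_x(L_2,\beta_*+\delta)$.

Given a finite set $V'$ containing $x$, take $V$ so large that every bond
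meeting $V'$ is inner. At $y=1$ these bonds have $\beta_B\le\beta_*-\delta$.
Fixing all spins outside $V'$ and raising these $\beta_B$ to $\beta_*-\delta$
can only increase $M$. Since $V'$ is arbitrary,
\begin{equation}
m_x(L_1,\beta_*-\delta)\ge m_x(L_2,\beta_*+\delta)>0 .
\end{equation}
Thus $1/T_{\rm c}(L_1)\le\beta_*-\delta$, which proves ineq.~(\ref{strict}).

\section{The construction of the counterexample}

\subsection{The cancellation on a cycle of four bonds}

Let $n=3$, $\theta=\tanh\beta$, $v=\theta^2$ and $N=1+v+v^2$. Write
$e_1,e_2,e_3$ for the elementary symmetric polynomials in three variables, and
consider
\begin{equation}
p=1+\alpha e_2(t),\qquad q=g\,e_1(t)+h\,e_3(t). \label{pq}
\end{equation}
By eq.~(\ref{refl}),
\begin{equation}
W=(1+\alpha e_2)(ge_2+h)-(e_3+\alpha e_1)(ge_1+he_3).
\end{equation}
This polynomial is symmetric, and even under $t\to-t$. At the eight points
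$t_j=\pm\theta$ it therefore takes only the two values
\begin{align}
W(\theta,\theta,\theta)&=(1-v)\{3v(1-3\alpha)g+(N+3\alpha v)h\},\\
W(\theta,\theta,-\theta)&=(1-v)\{-v(1+\alpha)g+(N-\alpha v)h\}.
\end{align}
The second vanishes if $g=\lambda(N-\alpha v)$ and $h=\lambda v(1+\alpha)$ with
$\lambda>0$. The first is then $4\lambda v(1-v)$ times
\begin{equation}
N(1-2\alpha)+3v\alpha^2 .
\end{equation}
This expression is positive at $\alpha=1/2$ and equals $-(1-v)^2$ at $\alpha=1$.
We choose its root $\alpha\in(1/2,1)$.

With this choice $D_{B_0}=0$ for all signs on the cycle, and
$\langle S_C\rangle=q/p$. The function $q/p$ is odd under $t\to-t$ and is
positive at $(\theta,\theta,\theta)$. It thus depends on one of the three signs,
and by symmetry on that of $B_1$. By eq.~(\ref{one}), $D_{B_1}\ne0$ for some
choice of the signs.

\subsection{The realization on the Nishimori line}

Choose $\theta'<1$ with $\theta'^2>\alpha$. For
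$\omega=(\omega_1,\dots,\omega_4)\in\{\pm1\}^4$ put
\begin{equation}
Q(\omega)=\frac1{16}\left\{1+\frac{\alpha}{\theta'^2}\,e_2
+\omega_4\Big(\frac{g}{\theta'}\,e_1+\frac{h}{\theta'^3}\,e_3\Big)\right\},
\end{equation}
where the $e_k$ are evaluated at $(\omega_1,\omega_2,\omega_3)$. Since
$e_2\ge-1$, this is a strictly positive probability distribution when $\lambda$
is small.

Take a ring of sixteen sites, with bonds $A_\omega$ labeled by the sixteen
values of $\omega$. Define their inverse temperatures by
$\exp(-2\beta_{A_\omega})=\epsilon Q(\omega)$. For $j=1,\dots,4$ put
\begin{equation}
\eta_j=\prod_{\omega:\,\omega_j=-1}S_{A_\omega},\qquad
\kappa_j=\prod_{\omega:\,\omega_j=-1}J_{A_\omega}.
\end{equation}
Take four more sites, joined in a cycle by $B_0,\dots,B_3$ at inverse
temperature $\beta$. For $j=1,2,3$, add a many-body interaction with spin
product $S_{B_j}\eta_j$, random sign $J_j'$ and inverse temperature
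$\tanh^{-1}\theta'$. Finally let $S_C=\eta_4$. All signs are independent and
obey the Nishimori condition.

Remove $B_0,\dots,B_3$. The sum over the four extra spins is then independent of
the ring spins, so the ring has its own Gibbs distribution. Given the ring,
$s_1,s_2,s_3$ are independent with means $\theta'J_j'\eta_j$. Hence
\begin{equation}
p=\Big\langle\prod_{j=1}^3(1+t_j\theta'J_j'\eta_j)\Big\rangle_{\rm ring},\qquad
q=\Big\langle\eta_4\prod_{j=1}^3(1+t_j\theta'J_j'\eta_j)\Big\rangle_{\rm ring}.
\label{ring}
\end{equation}
Each $D_{B_j}$ is a Lipschitz function of the distribution of
$(\eta_1,\dots,\eta_4)$, because its denominator is at least $(1-\theta)^6$.

If the ring is unfrustrated, all its bonds are satisfied with thermal
probability $1-O(\epsilon^2)$. The $\eta_j$ are then frozen up to this error,
and $D_{B_0}=O(\epsilon^2)$.

The ring is frustrated with probability $\epsilon+O(\epsilon^2)$. In that case
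an odd number of its bonds are unsatisfied. The thermal probability that
$A_\omega$ is the only one is $Q(\omega)+O(\epsilon^2)$, and on this event
$\eta_j=\kappa_j\omega_j$. Up to $O(\epsilon^2)$, eq.~(\ref{ring}) is therefore
eq.~(\ref{pq}), with $t_j$ replaced by $\kappa_jJ_j't_j$ and with $q$ multiplied
by $\kappa_4$. These changes only permute the eight points and reverse overall
signs. By \S6.1, $D_{B_0}=O(\epsilon^2)$ for all signs on the cycle, while
$|D_{B_1}|$ stays away from zero for at least one choice of them.

We conclude that $[D_{B_0}^2]=O(\epsilon^4)$ and that $[D_{B_1}^2]$ is at least
a positive constant times $\epsilon$. With ineq.~(\ref{der}), this proves
Theorem 3.

\section{Summary and discussion}

For the $\pm J$ model on the Nishimori line we have proved the lower bound
(\ref{main}) and the strict inequality (\ref{strict}), under the geometric
hypotheses of Theorems 1 and 2. Let us list what they give for regular lattices.

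A doubly periodic plane lattice has $T_{\rm c}>0$ (Appendix B). By Theorem 2(i),
removing from it any nonempty doubly periodic set of bonds, however sparse,
strictly lowers $T_{\rm c}$. (If the remaining lattice has $T_{\rm c}=0$, this
is immediate.) Drawing the honeycomb lattice as a brick wall, we obtain
\begin{equation}
T_{\rm c}(\mbox{honeycomb})<T_{\rm c}(\mbox{square})
<T_{\rm c}(\mbox{triangular}).
\end{equation}

Next let $L_2$ have the sites ${\mathbb Z}^d$ and the bonds $\{x,x+e\}$, where
$e$ runs over a finite set $E$ of nonzero vectors, two of which are linearly
independent. Then $L_2$ contains a square lattice, so $T_{\rm c}(L_2)>0$. Add
all bonds $\{x,x+f\}$ for one more nonzero vector $f\notin\pm E$. Each old bond
lies on a cycle $x,\ x+e,\ x+e+f,\ x+f$ with only two old bonds, so Theorem
2(ii) applies. Every further neighbor thus raises $T_{\rm c}$ strictly. Adding
the bonds between uncoupled layers gives, in particular,
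\begin{equation}
T_{\rm c}({\mathbb Z}^2)<T_{\rm c}({\mathbb Z}^3)<T_{\rm c}({\mathbb Z}^4)<\cdots .
\end{equation}

Two limitations remain. The constant in ineq.~(\ref{main}) comes from
compactness, so we have no useful numerical value for these gaps. Also,
Theorem 2 does not cover every nonplanar lattice. For example, it does not cover
the removal of a sparse periodic set of bonds from the simple cubic lattice.
Theorem 3 shows that ineq.~(\ref{main}), unlike ineq.~(\ref{G}), does not hold
for arbitrary systems. The example uses many-body interactions and unequal local
temperatures, however, and it is not a counterexample to ineq.~(\ref{strict}).
We do not know whether ineq.~(\ref{main}) holds for all cycles in nonplanar
systems with pair interactions.

\appendix
\section{Derivation of eq. (\ref{LY})}

The Lee--Yang circle theorem$^{12)}$ states the following. If $U$ is a finite
set and $a_{uu'}=a_{u'u}$ are real numbers in $[-1,1]$, then
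\begin{equation}
\sum_{X\subset U}\ \prod_{u\in X}z_u\prod_{u\in X,\ u'\in U\setminus X}a_{uu'}
\label{LYpoly}
\end{equation}
is nonzero whenever all $|z_u|<1$. The theorem allows negative $a_{uu'}$, and
this is why frustration does no harm.

We may restrict the planar system to the connected component that contains
$\Gamma$. Keep $B_0$ in the graph, with $t_{B_0}=0$. The high-temperature
expansion gives $p(t)=Y(t)/Y(0)$, where
\begin{equation}
Y(t)=\sum_{G}\prod_{B\in G}t_B
\end{equation}
and $G$ runs over the sets of bonds that meet every site an even number of
times. The number $Y(0)$ is a positive multiple of a partition function with
real couplings, so it is positive.

Let $o$ be the face bounded by $\Gamma$, and let $U$ be the set of all other
faces. In a connected planar graph, each $G$ is the set of bonds separating $X$
from the remaining faces for exactly one $X\subset U$. Hence $Y$ has the form
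(\ref{LYpoly}). Here $a_{uu'}$ is the product of $t_B$ over the bonds between
the faces $u$ and $u'$, and $z_u$ is the product over the bonds between $u$ and
$o$. Empty products equal $1$.

The bonds of $\Gamma$ appear only in the $z_u$. Thus the $a_{uu'}$ lie in
$[-1,1]$, and $|z_u|\le1$ when all $|t_j|<1$. If each $z_u$ is replaced by
$\rho z_u$ with $0<\rho<1$, the resulting polynomial has no zero in the open
polydisc. Letting $\rho\to1$, Hurwitz's theorem and $Y(0)>0$ show that $Y$ has
none either.

\section{Finiteness and positivity of $T_{\rm c}$}

Both facts are known. The information-percolation bound$^{5,6)}$ states that
$[\langle S_xS_*\rangle]$ is at most the probability that $x$ and $*$ are
connected when each bond $B$ is kept independently with probability
$\theta_B^2$. If the coordination numbers are at most $\Delta$, counting paths
gives $m_x=0$ for $\tanh^2\beta<1/\Delta$. Hence $T_{\rm c}<\infty$.

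For a doubly periodic plane lattice we use the contour argument,$^{7)}$ with $V$
as in \S5. If $S_x=-1$, then $x$ is surrounded by a closed path $\gamma$ of the
dual lattice that crosses only bonds with $S_B=-1$. Reversing the spins inside
$\gamma$ shows that the thermal probability of this event is at most
\begin{equation}
\min\Big\{1,\exp\Big(-2\beta\sum_{B\in\gamma}J_B\Big)\Big\}
\le\exp\Big(-\beta\sum_{B\in\gamma}J_B\Big).
\end{equation}
The configurational average of the right-hand side is $(\cosh\beta)^{-|\gamma|}$.
The number of such paths grows at most exponentially with their length.
Hence $m_x>0$ for large $\beta$, and $T_{\rm c}>0$.

\end{document}
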